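\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cX{\mathcal{X}}

\title{The Minimax Regret of Every Function Class\\ under Gap-Adjusted Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap-adjusted misspecification allows a reward model to err at each action by a fraction $\rho$ of that action's suboptimality gap. \citet{liu2025} showed that $d$-dimensional linear bandits tolerate $\rho=O(1/\sqrt d)$ and proposed kernelized bandits as a next step. We determine the minimax regret for an \emph{arbitrary} bounded function class and any $\rho<1$. In the worst case over action sets, it is governed by one combinatorial quantity, which we call the needle number. The upper and lower bounds match up to logarithms of the horizon $T$ and the number of actions, an additive $\sqrt T$, and a vanishing increase in $\rho$. The size or entropy of the class does not appear. As a result, the regret exponent of every class (truncated below at $1/2$) is identified for all but countably many $\rho$.

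For kernelized bandits, we show that every stationary kernel with a radially non-increasing spectral density, including the Mat\'ern and squared exponential kernels, keeps the realizable regret $\tilde O(\sqrt{T\gamma_T})$ for \emph{every} $\rho<1$, where $\gamma_T$ is the maximum information gain. Eigenvalues do not explain this robustness: there is a stationary kernel with Mat\'ern eigenvalue decay for which every $\rho>0$ forces regret $T/\mathrm{polylog}(T)$. The algorithm behind our upper bounds searches for the optimal value by testing uniformly random actions that could still attain it.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bandit algorithm that faces many actions must generalize from the ones it has tried, and it does so through a class $\cF$ of reward models. In hyperparameter tuning and experimental design, $\cF$ is often a ball in a reproducing kernel Hilbert space (RKHS). In other applications it is linear, Lipschitz, or a family of neural networks.

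Formally, a learner is given an action set $\cA$. In round $t\in[T]$ it selects $x_t\in\cA$ and observes $y_t=f_0(x_t)+\eta_t$, where $f_0$ is unknown and $\eta_t$ is noise. With $f^*=\sup_{x\in\cA}f_0(x)$, its cumulative regret is
\[
R_T=\sum_{t=1}^T\big(f^*-f_0(x_t)\big).
\]
Most guarantees assume realizability, $f_0\in\cF$. If $f_0$ is only within $\epsilon$ of $\cF$ in the sup-norm, the regret generally contains a term linear in $T$ \citep{lattimore2020,bogunovic2021}. \citet{liu2023,liu2025} observed that errors at poor actions should matter less than errors at good ones, and introduced the following condition.

\begin{definition}[Gap-Adjusted Misspecification, \citealp{liu2025}]\label{def:gam}
Let $0\le\rho<1$ and $\epsilon\ge0$. The class $\cF$ is a $(\rho,\epsilon)$-GAM approximation of $f_0$ on $\cA$ if some $f\in\cF$ satisfies
\[
|f(x)-f_0(x)|\le\rho\big(f^*-f_0(x)\big)+\epsilon\qquad\text{for all }x\in\cA.
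\]
The case $\epsilon=0$, which is our main interest, is called $\rho$-GAM.
\end{definition}

For linear classes they obtained $\tilde O(\sqrt T)$ regret when $\rho\le1/(16\sqrt d)$. The restriction arises because least squares can amplify pointwise errors by $\sqrt d$. For a kernel, the corresponding amplification is $\sqrt{\gamma_T}$ \citep{bogunovic2021}, so the same route requires $\rho\to0$ as $T$ grows. Yet the maximizer of the model is optimal for every $\rho<1$. This leads to the question we study.
\begin{quote}
Given a function class and a level $\rho<1$, what regret is achievable, and which property of the class decides it?
\end{quote}

There is one evident obstruction. Suppose that on some $N$ actions the class contains, for each action, a function that peaks there and is flat elsewhere up to a fraction $\rho$ of the peak's height. Misspecification can then erase all variation away from the peak, which leaves an unstructured $N$-armed bandit. We call such a configuration a \emph{needle set}. Our main theorem says that, up to logarithmic factors, this is the only obstruction.

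\textbf{Contributions.}
\begin{itemize}
\item Let $N_\rho(\Delta)$ be the size of the largest needle set of height about $\Delta$, and let $\Phi_\rho(T)=\sup_\Delta\min\{T\Delta,N_\rho(\Delta)/\Delta\}$. For every class, the minimax regret over action sets of size at most $K$, where $K\ge T$, lies between $\Omega(\Phi_\rho(T))$ and $\mathrm{poly}(1/\tau,\log KT)\,(\Phi_{\rho+\tau}(T)+\sqrt T)$ for every $\tau\in(0,1-\rho)$ (Theorem~\ref{thm:main}). No convexity, parametric form, or entropy bound is assumed. The same algorithm has a nearly optimal gap-dependent bound (Theorem~\ref{thm:gap}).
\item For all stationary kernels with a radially non-increasing spectral density, we prove regret $\tilde O(\sqrt{T\gamma_T})$ for every $\rho<1$, and the learner need not know $\rho$ (Theorem~\ref{thm:kernel}). For Mat\'ern and squared exponential kernels, this matches the \emph{realizable} lower bounds up to logarithms.
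\item We give two stationary kernels with identical eigenvalues such that, for every fixed $\rho\in(0,1)$, one has the Mat\'ern regret and the other has regret at least $T/\mathrm{polylog}(T)$ (Theorem~\ref{thm:lacunary}).
\end{itemize}

\textbf{Technical novelty.}
\begin{enumerate}
\item The algorithm does not fit a regression model. It measures single actions to an accuracy proportional to their distance below a target value, and asks which other actions could still reach the target. This avoids both error amplification and a union bound over $\cF$.
\item Actions with different gaps have very different costs, so they must be counted separately, although the learner does not know the gaps. We prove a sequential sampling lemma (Lemma~\ref{lem:sampling}) that bounds the number of measured actions in each gap range by the needle number at that scale.
\item For kernels, we bound needle numbers by raising polynomial approximations to a power. The cost of a constant $\rho$ is then exponential only in the input dimension, and not in the effective dimension of the RKHS.
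\end{enumerate}

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:pre} gives the definitions and the algorithm. Section~\ref{sec:general} treats general classes, Section~\ref{sec:kernel} treats kernels, and Section~\ref{sec:conclusion} concludes. Two technical lemmas are proved in Appendix~\ref{app:tech}.

\section{Related Work}\label{sec:rw}

Gap-adjusted misspecification was introduced by \citet{liu2023}, who analyzed LinUCB for $\rho=O(1/(d\sqrt{\log T}))$. \citet{liu2025} and \citet{liu2024} reached $\rho=O(1/\sqrt d)$ by phased elimination. The latter paper also turns corruption-robust algorithms into algorithms for gap-dependent misspecification, with a tolerated $\rho$ that shrinks as the complexity of the model grows. Our results allow any constant $\rho<1$ in infinite-dimensional classes.

Under uniform misspecification, \citet{du2020} and \citet{lattimore2020} used nearly orthogonal features to hide a good action among exponentially many. Their constructions are needle sets for linear classes. For kernels, the realizable regret is $\tilde O(\sqrt{T\gamma_T})$ \citep{valko2013,li2022}, with lower bounds by \citet{scarlett2017} and \citet{ma2026}. \citet{bogunovic2021} bounded the additional regret from uniform misspecification by $\tilde O(\epsilon T\sqrt{\gamma_T})$. \citet{maran2026} reduced it to $\tilde O(\epsilon T)$ under local eigendecay conditions. They also showed that monotone spectra limit the error amplification of kernel ridge regression, whereas the effective dimension alone does not. Section~\ref{sec:kernel} finds a related contrast for minimax regret under GAM.

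For general classes, existing theory mostly concerns the realizable case. The eluder dimension \citep{russo2013} gives upper bounds. The haystack dimension \citep{amin2011} characterizes noiseless query complexity up to a factor $\log|\cF|$. Bounds based on the decision-estimation coefficient involve either the entropy of the model class or its convex hull \citep{foster2021,chen2024}, and the entropy of the set of rewards allowed by GAM can be linear in the number of actions. \citet{hanneke2025} characterize when noisy bandits are learnable, without determining the rate. When the action set is fixed together with the class, no combinatorial dimension characterizes learnability \citep{brukhim2025}. We take the worst case over action sets, as is customary for linear bandits, so that result does not apply.

The closest relatives of the needle number are the star number \citep{hanneke2015,foster2020} and the dissimilarity dimension of \citet{brukhim2023}. The latter also compares values to a common base level, but it constrains only earlier elements of a sequence, with a tolerance that shrinks with the length of the sequence. Our sampling lemma builds on the leave-one-out argument used for low-dimensional linear programming \citep{clarkson1995,gartner2001} and for the inference dimension in active learning \citep{kane2017}. Those arguments sample a batch from a fixed pool. We need a version in which the pool shrinks after every draw.

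\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $r(x)=f^*-f_0(x)$ for the gap of action $x$. Logarithms are natural. The letter $C$ denotes a universal constant and $C_d$ a constant depending only on $d$; both may change from line to line. The notation $\tilde O$ hides powers of $\log T$. Throughout, $T\ge2$ and $K\ge2$.

\subsection{Problem Setup}

The class $\cF$ consists of functions on an arbitrary domain $\cX$, and $\cA\subseteq\cX$. The learner knows $\cF$, $\cA$ and $T$.

\begin{assumption}[Boundedness and Noise]\label{ass:bound}
The function $f_0$ and all $f\in\cF$ take values in $[-1,1]$. Given the past and the current action, $\eta_t$ is zero-mean and $1$-sub-Gaussian.
\end{assumption}

This assumption is in force throughout. The minimax regret of $\cF$ is
\[
\mathfrak R_\rho(K,T)=\sup_{\cA\subseteq\cX,\ |\cA|\le K}\ \inf_{\text{algorithms}}\ \sup_{f_0,\ \text{noise}}\ \E R_T,
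\]
where $f_0$ ranges over the functions of which $\cF$ is a $\rho$-GAM approximation on $\cA$.

\begin{definition}[Needle Number]\label{def:needle}
Distinct points $x_1,\dots,x_N\in\cX$, with $N\ge2$, form a $(\rho,\Delta)$-needle set if there are $b\in[-1,1]$ and $f_1,\dots,f_N\in\cF$ such that
\[
\Delta_i:=f_i(x_i)-b\in[\Delta,2\Delta]\qquad\text{and}\qquad|f_i(x_j)-b|\le\rho\Delta_i\quad\text{for all }i\text{ and }j\ne i.
\]
Let $N_\rho(\Delta)$ be the supremum of the sizes of such sets, or $0$ if there is none. Define
\[
\Phi_\rho(T)=\sup_{\Delta>0}\min\Big\{T\Delta,\frac{N_\rho(\Delta)}{\Delta}\Big\},\qquad
z_\rho=\inf\Big\{z\ge0:\ \sup_{\Delta>0}\Delta^zN_\rho(\Delta)<\infty\Big\}\in[0,\infty].
\]
\end{definition}

All three quantities are non-decreasing in $\rho$. Any subset of a needle set with at least two points is a needle set, and $N_\rho(\Delta)=0$ for $\Delta>2$.

Two examples illustrate the definition. If $\cF$ lies in a $d$-dimensional linear space, the functions $(f_i-b)/\Delta_i$, restricted to the needle set, are $(1-\rho)$-separated points of the sup-norm unit ball of a space of dimension at most $d+1$. Comparing volumes gives $N_\rho(\Delta)\le(1+2/(1-\rho))^{d+1}$, so $z_\rho=0$. If $\cF$ is the class of $1$-Lipschitz functions on a metric space, every needle set is $(1-\rho)\Delta$-separated. Conversely, for $\Delta\le1$, tent functions make every $\Delta$-separated set a needle set. Thus $z_\rho$ is the covering dimension used by \citet{kleinberg2008}.

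\subsection{Algorithm}

Algorithm~\ref{alg:rc} maintains an interval $[\ell,\ell+w]$ meant to contain $f^*$, and an incumbent action whose value is at least $\ell$. Each \emph{stage} shortens the interval by a quarter. Within a stage, let $u=\ell+w$, let $S$ be the set of actions rejected so far in that stage, and let $\hat y_s$ be the empirical mean of $s\in S$. The \emph{challengers} are the actions that some model consistent with these measurements places near $u$:
\begin{equation}\label{eq:challengers}
\cC(S)=\left\{x\in\cA\setminus S:\ \exists f\in\cF\ \text{with}\
\begin{array}{l}
|f(x)-u|\le w/3,\ \text{and}\\[2pt]
|f(s)-\hat y_s|\le(\rho+\tfrac\tau2)\big(f(x)-\hat y_s\big)\ \ \forall s\in S
\end{array}\right\}.
\end{equation}
The constraints are linear in $f$. For an RKHS ball, membership in $\cC(S)$ is therefore decided by a convex quadratic program.

\begin{algorithm}[!htbp]
\caption{Random Challenger (halts as soon as $T$ rounds have been played)}\label{alg:rc}
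{\bf Input:} class $\cF$, finite action set $\cA$, horizon $T$, level $\rho$, slack $\tau\in(0,1-\rho)$.
\begin{algorithmic}[1]
\STATE Set $\theta=\tau/64$, $\iota=\log(2T^3)$, $c_n=\sqrt{2\iota/n}$, $\ell=-1$, $w=2$. Pick any incumbent $\hat x\in\cA$.
\WHILE{$w>T^{-1/2}$}
\STATE Start a stage: $u\leftarrow\ell+w$ and $S\leftarrow\emptyset$.
\WHILE{$\cC(S)\ne\emptyset$ and no action has been accepted in this stage}
\STATE Draw $x$ uniformly from $\cC(S)$.
\STATE Play $x$ until the number $n$ of new plays and their mean $\hat y_x$ satisfy $c_n\le\theta\max\{w,u-\hat y_x\}$.
\STATE If $\hat y_x\ge u-w/2$, \emph{accept} $x$: set $\hat x\leftarrow x$ and $\ell\leftarrow\ell+w/4$. Otherwise \emph{reject} $x$: set $S\leftarrow S\cup\{x\}$.
\ENDWHILE
\STATE $w\leftarrow3w/4$.
\ENDWHILE
\STATE Play $\hat x$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Results for General Function Classes}\label{sec:general}

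\begin{theorem}[Minimax Regret]\label{thm:main}
Let $\cF$ be any class, $0\le\rho<1$ and $0<\tau<1-\rho$. If $|\cA|\le K$ and $\cF$ is a $(\rho,\epsilon)$-GAM approximation of $f_0$ on $\cA$, then Algorithm~\ref{alg:rc}, which is not given $\epsilon$, satisfies
\begin{equation}\label{eq:upper}
\E R_T\le\frac{C\log^3T\,\log K}{\tau^3}\Big(\Phi_{\rho+\tau}(T)+\sqrt T\Big)+\frac{64\,\epsilon T}{\tau}.
\end{equation}
Moreover, for all $K\ge T$,
\begin{equation}\label{eq:sandwich}
\frac{\Phi_\rho(T)}{256}\le\mathfrak R_\rho(K,T)\le\frac{C\log^3T\,\log K}{\tau^3}\Big(\Phi_{\rho+\tau}(T)+\sqrt T\Big).
\end{equation}
\end{theorem}

\begin{remark}
Taking $\tau$ of order $1/\log T$ costs only logarithms. Neither the slack nor the dependence on $K$ can be dropped, as two classes on the positive integers show.

For the slack, let $f_i(i)=1$ and $f_i(j)=2^{-i}$ for $j\ne i$. Then $\Phi_0=0$. On $\{n+1,\dots,n+T\}$ with $n$ large, however, the problem is arbitrarily close to an unstructured $T$-armed bandit, and the regret is $\Omega(T)$.

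For $K$, let $f_i(j)$ equal $-1$, $1$ or $0$ according as $j<i$, $j=i$ or $j>i$. If $\rho<1/4$, no needle set has three points, so $\Phi_\rho(T)\le\sqrt{2T}$. But each observation carries $O(1)$ nats. By Fano's inequality, the regret on $[K]$ is $\Omega(T)$ once $\log K$ is a large multiple of $T$.
\end{remark}

The proof of \eqref{eq:upper} uses Lemmas~\ref{lem:measure}--\ref{lem:layer}, which follow it. Let $\cG$ be the event that, for every block of $n$ consecutive rounds and every $n$, the average noise in the block is at most $c_n$ in absolute value. There are at most $T^2$ blocks, so $\Pr(\cG^c)\le2T^2e^{-\iota}=1/T$. In a given stage, define the \emph{depth} of an action by
\[
D(x)=u-f_0(x).
\]
Since $u$ never increases, $u\le1$ and $D(x)\le2$. Call $x$ \emph{shallow} if $D(x)<9w/20$. A \emph{layer of depth $D$} is a nonempty set of actions whose smallest depth is $D\ge9w/20$ and whose largest depth is at most $(1+\theta)D$.

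\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: From gaps to depths.} The event $\cG^c$ contributes at most $2$ to $\E R_T$. On $\cG$, Lemma~\ref{lem:invariant} gives $r(x)\le D(x)+\epsilon/\theta$ in every stage, and $r(\hat x)\le T^{-1/2}+\epsilon/\theta$ after the last stage. The terms $\epsilon/\theta$ add up to $64\epsilon T/\tau$, and the final rounds add at most $\sqrt T$ more. It remains to bound the total depth of the actions played during the stages, on $\cG$.

\textbf{Step 2: One stage.} Condition on the history at the start of a stage. By Lemma~\ref{lem:measure}, a shallow action is never rejected, so at most one is drawn. Its plays have total depth at most
\begin{equation}\label{eq:shallow}
\min\Big\{Tw,\frac{9\iota}{\theta^2w}\Big\}\le\frac{3\sqrt{\iota T}}{\theta}.
\end{equation}
All other actions have depths in $[9w/20,2]$. As $w>T^{-1/2}$, they can be partitioned into at most $C\tau^{-1}\log T$ layers. In a layer of depth $D$, each play has depth at most $2D$, and each draw leads to at most $9\iota/(\theta D)^2$ plays. By Lemma~\ref{lem:layer}, the expected contribution of the layer is at most
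\begin{equation}\label{eq:layercost}
\min\Bigg\{2TD,\ \frac{C\iota\log K}{\tau^2}\sum_{\Delta\in\{D/4,D/2,D\}}\frac{1+N_{\rho+\tau}(\Delta)}{\Delta}\Bigg\}.
\end{equation}
Use $\min\{a,\sum_ib_i\}\le\sum_i\min\{a,b_i\}$ for nonnegative numbers, together with $D\le4\Delta$ and $\min\{T\Delta,1/\Delta\}\le\sqrt T$. This bounds \eqref{eq:layercost} by $C\tau^{-2}\iota\log K\,(\Phi_{\rho+\tau}(T)+\sqrt T)$.

\textbf{Step 3: Summing over stages.} There are at most $C\log T$ stages, and $\iota\le C\log T$. Summing over stages and layers proves \eqref{eq:upper}, and hence the upper bound in \eqref{eq:sandwich}. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Confidence Analysis}

\begin{lemma}[Measurements]\label{lem:measure}
On $\cG$, a drawn action $x$ is played at most $9\iota/(\theta\max\{w,D(x)\})^2$ times before it is accepted or rejected. If $s$ is rejected and $\hat D=u-\hat y_s$, then
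\begin{equation}\label{eq:rejected}
\hat D>w/2,\qquad|\hat y_s-f_0(s)|\le2\theta\hat D,\qquad D(s)\ge(1-2\theta)\hat D>9w/20.
\end{equation}
\end{lemma}

\begin{proof}
Let $M=\max\{w,D(x)\}\le2$. After $n$ plays, $\max\{w,u-\hat y_x\}\ge M-c_n$. The stopping rule is therefore met once $c_n\le\theta M/2$, that is, by $n=\lceil8\iota/(\theta M)^2\rceil\le9\iota/(\theta M)^2$.

Rejection means $\hat D>w/2$, so the stopping rule gives $c_n\le2\theta\hat D$. The remaining claims follow from $|\hat y_s-f_0(s)|\le c_n$ and $\theta\le1/64$.
\end{proof}

The next lemma is the only place in the upper bound where Definition~\ref{def:gam} is used.

\begin{lemma}[Validity of the Interval]\label{lem:invariant}
On $\cG$, initially and after every completed stage,
\[
f_0(\hat x)\ge\ell\qquad\text{and}\qquad f^*\le\ell+\max\{w,\epsilon/\theta\}.
\]
\end{lemma}

\begin{proof}
Both claims hold initially. Consider a stage, and let $\ell,w,u$ be the values at its start. If $x$ is accepted, then $c_n\le\theta w$, so $f_0(x)\ge u-w/2-\theta w\ge\ell+w/4$. The update increases $\ell$ and preserves $\ell+w$, so both claims persist.

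Suppose instead that the stage ends with no challengers. If $w<\epsilon/\theta$, there is nothing to prove. Otherwise $\epsilon\le\theta w$ and $f^*\le u$, and we must show that $f^*\le u-w/4$. Assume not. Let $x_*$ be an optimal action, and let $f\in\cF$ be as in Definition~\ref{def:gam}. The action $x_*$ is shallow, so $x_*\notin S$. Also $|f(x_*)-f^*|\le\epsilon$, which gives $|f(x_*)-u|\le w/4+\theta w\le w/3$.

Fix $s\in S$, and put $\hat D=u-\hat y_s$ and $H=f(x_*)-\hat y_s$. By \eqref{eq:rejected}, $H\ge\hat D-w/3\ge\hat D/3$. Both $\epsilon$ and $e:=|\hat y_s-f_0(s)|$ are at most $2\theta\hat D\le6\theta H$. Hence
\[
|f(s)-\hat y_s|\le\rho\big(f^*-f_0(s)\big)+\epsilon+e\le\rho H+2\epsilon+2e\le(\rho+24\theta)H\le(\rho+\tau/2)H.
\]
Thus $x_*\in\cC(S)$, a contradiction.
\end{proof}

\subsection{Exploration Analysis}

\begin{lemma}[Draws from a Layer]\label{lem:layer}
Condition on the history at the start of a stage. Let $V$ be a layer of depth $D$, and let $Q$ be the number of actions drawn from $V$ during the stage. Then
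\[
\E[Q\,\mathbf 1_{\cG}]\le C\log K\sum_{\Delta\in\{D/4,D/2,D\}}\big(1+N_{\rho+\tau}(\Delta)\big).
\]
\end{lemma}

\begin{proof}
Let $N$ denote the sum, which we may assume is finite. Put $b=u-D=\max_{x\in V}f_0(x)\in[-1,1]$. For $B\subseteq V$, define
\[
U(B)=\left\{x\in V\setminus B:\ \exists f\in\cF\ \text{with}\
\begin{array}{l}
f(x)-b\in[D/4,2D],\ \text{and}\\[2pt]
|f(s)-b|\le(\rho+\tau)\big(f(x)-b\big)\ \ \forall s\in B
\end{array}\right\}.
\]
These sets do not depend on the draws or the noise in the stage. We check the two conditions of Lemma~\ref{lem:sampling}.

\textbf{Condition (i).} Let $Y\subseteq V$. Each $x\in Y$ with $x\in U(Y\setminus\{x\})$ has a witness $f_x$ whose height $f_x(x)-b$ lies in $[\Delta,2\Delta]$ for some $\Delta\in\{D/4,D/2,D\}$. The elements assigned to the same $\Delta$ form a $(\rho+\tau,\Delta)$-needle set with base $b$, provided there are at least two. So there are at most $N$ such elements.

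\textbf{Condition (ii).} Consider only the draws that land in $V$. Stop counting when the stage ends, or when a block of past rounds first violates the inequality defining $\cG$. On $\cG$, the resulting count is $Q$. Before counting stops, \eqref{eq:rejected} holds for all $s\in S$, because its proof uses only past noise.

Given the past and the event that the next draw lands in $V$, that draw is uniform on $\cC(S)\cap V$. These sets decrease during the stage, and all earlier draws of the stage belong to $S$. It therefore suffices to show that $\cC(S)\cap V\subseteq U(B)$ for all $B\subseteq S\cap V$.

Let $x\in\cC(S)\cap V$ have witness $f$ in \eqref{eq:challengers}, and put $H=f(x)-b$. Since $|H-D|\le w/3\le20D/27$, we have $H\in[D/4,2D]$. For $s\in S\cap V$, \eqref{eq:rejected} gives
\[
|\hat y_s-b|\le|\hat y_s-f_0(s)|+|f_0(s)-b|\le\frac{2\theta(1+\theta)D}{1-2\theta}+\theta D\le4\theta D\le16\theta H.
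\]
Consequently,
\[
|f(s)-b|\le(\rho+\tau/2)(H+16\theta H)+16\theta H\le(\rho+\tau/2+32\theta)H=(\rho+\tau)H.
\]
So $x\in U(B)$, and Lemma~\ref{lem:sampling} completes the proof.
\end{proof}

\subsection{Lower Bound and Regret Exponent}

On a needle set, the classical argument of \citet{auer2002} applies directly.

\begin{lemma}\label{lem:lower}
On a $(\rho,\Delta)$-needle set of size $n$, with standard Gaussian noise, every algorithm has $\E R_T\ge\frac1{64}\min\{T\Delta,n/\Delta\}$ for some $\rho$-GAM instance whose nonzero gaps are at least $\Delta$. Consequently, $\mathfrak R_\rho(K,T)\ge\Phi_\rho(T)/256$ for $K\ge T$.
\end{lemma}

\begin{proof}
In instance $i$, the mean reward is $b+\Delta_i$ at $x_i$ and $b$ at the other points. By Definition~\ref{def:needle}, $f_i$ is a $\rho$-GAM approximation of this instance. Let $T'=\min\{T,\lceil n/(16\Delta^2)\rceil\}$. Let $P_i$ be the law of the first $T'$ actions and first $T'-1$ rewards in instance $i$, and let $P_0$ be their law when all means equal $b$. The chain rule gives
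\[
\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)\le\tfrac12(2\Delta)^2(T'-1)\le n/8.
\]
By the Pinsker and Jensen inequalities, the average total variation distance between $P_0$ and $P_i$ is at most $1/4$. So for some $i$, the expected fraction of the first $T'$ rounds spent on $x_i$ under $P_i$ is at most $1/n+1/4\le3/4$. The regret in that instance is at least $\Delta T'/4$, which proves the first claim.

For the second, fix $\Delta$ with $N_\rho(\Delta)\ge2$ and take $n=\min\{N_\rho(\Delta),T\}$. If $n=T$, then $n/\Delta\ge T\Delta/4$ because $\Delta\le2$. Now take the supremum over $\Delta$.
\end{proof}

\begin{corollary}[Regret Exponent]\label{cor:exponent}
Let $\beta(z)=(z+1)/(z+2)$, with $\beta(\infty)=1$. For every class $\cF$,
\[
\limsup_{T\to\infty}\frac{\log\big(\mathfrak R_\rho(T,T)+\sqrt T\big)}{\log T}=\beta(z_\rho)
\]
at each $\rho\in[0,1)$ where $\rho\mapsto\beta(z_\rho)$ is right-continuous, and hence for all but countably many $\rho$.
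\end{corollary}

\begin{proof}
We first show that the corresponding exponent of $\Phi_\rho(T)+\sqrt T$ is $\beta(z_\rho)$. It lies in $[1/2,1]$ because $\Phi_\rho(T)\le2T$. If $N_\rho(\Delta)=O(\Delta^{-z})$, splitting the supremum at $\Delta=T^{-1/(z+2)}$ gives $\Phi_\rho(T)=O(T^{\beta(z)})$.

Conversely, suppose that $\Phi_\rho(T)\le cT^{\beta(z)}$ for all $T$, where $z\ge0$ and $c\ge2$. Given $\Delta\le2$, take $T=\lceil(2c/\Delta)^{z+2}\rceil$. Then $T\Delta>cT^{\beta(z)}$, which forces $N_\rho(\Delta)\le c\Delta T^{\beta(z)}=O(\Delta^{-z})$.

By \eqref{eq:sandwich}, the exponent in the statement lies between $\beta(z_\rho)$ and $\beta(z_{\rho+\tau})$ for every small $\tau>0$. A monotone function has at most countably many discontinuities.
\end{proof}

\subsection{Gap-Dependent Analysis}

\begin{theorem}[Gap-Dependent Regret]\label{thm:gap}
In the setting of Theorem~\ref{thm:main}, suppose that $\epsilon=0$ and that every suboptimal action has gap at least $\Delta_{\min}\in(0,2]$. Then Algorithm~\ref{alg:rc} satisfies
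\[
\E R_T\le\frac{C\log^3T\,\log K}{\tau^3}\ \sup_{\Delta\ge\Delta_{\min}/4}\frac{1+N_{\rho+\tau}(\Delta)}{\Delta}.
\]
\end{theorem}

\begin{remark}
The algorithm does not use $\Delta_{\min}$. By Lemma~\ref{lem:lower}, regret of order $N_\rho(\Delta)/\Delta$ is unavoidable on some action set, for every $\Delta\ge\Delta_{\min}$ and $T\ge N_\rho(\Delta)/\Delta^2$.
\end{remark}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main}, counting only suboptimal actions and forming the layers from them. On $\cG$, such actions satisfy $\Delta_{\min}\le r(x)\le D(x)$. Thus \eqref{eq:layercost} involves only $\Delta\ge\Delta_{\min}/4$. If a shallow action is suboptimal, then $w>\Delta_{\min}$, and the left side of \eqref{eq:shallow} is at most $9\iota/(\theta^2\Delta_{\min})$. If the final incumbent is suboptimal, then $\Delta_{\min}\le T^{-1/2}$, and the final rounds cost at most $\sqrt T\le1/\Delta_{\min}$.
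\end{proof}

\section{Results for Kernelized Bandits}\label{sec:kernel}

Let $\cX=[0,1]^d$, and let $\cF$ be the unit ball of the RKHS of a continuous stationary kernel $k$ with $k(x,x)=1$. By Bochner's theorem, $k(x,y)=\int e^{i\omega^\top(x-y)}P(d\omega)$ for a symmetric probability measure $P$ on $\R^d$. Every $f\in\cF$ has the form
\begin{equation}\label{eq:rkhs}
f(x)=\int a(\omega)e^{i\omega^\top x}P(d\omega),\qquad\int|a|^2\,dP\le1.
\end{equation}
The maximum information gain \citep{srinivas2010} is $\gamma_T=\max_{x_1,\dots,x_T\in\cX}\frac12\log\det(I+[k(x_s,x_t)]_{s,t})$. We also use a quantity that depends on where the spectral mass is located:
\[
\Gamma_T=\min_{\Omega\ge1}\Big\{\Omega^d+T\,P(\|\omega\|_2>\Omega)\Big\}\in[1,T+1].
\]
The minimum exists by lower semicontinuity.

\subsection{Main Regret Analysis}

\begin{theorem}[Kernelized Bandits]\label{thm:kernel}
Let $\cA\subseteq[0,1]^d$ be any action set, finite or infinite, and let $0\le\rho<1$. Suppose that $\cF$ is a $(\rho,\epsilon)$-GAM approximation of $f_0$ on $\cA$. Then Algorithm~\ref{alg:rc}, run with $\tau=(1-\rho)/2$ on a suitable finite subset of $\cA$, satisfies
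\[
\E R_T\le\frac{C_d\log^{2d+4}T}{(1-\rho)^{d+3}}\sqrt{T\,\Gamma_T}+\frac{C\,\epsilon T}{(1-\rho)^2}.
\]
If $P$ has a density that is a non-increasing function of $\|\omega\|_2$, then $\Gamma_T\le C_d\gamma_T$. In that case the regret under $\rho$-GAM is $\tilde O(\sqrt{T\gamma_T})$.
\end{theorem}

\begin{remark}
For the Mat\'ern-$\nu$ kernel, $P(\|\omega\|_2>\Omega)=O(\Omega^{-2\nu})$, so the regret under $\rho$-GAM is $\tilde O(T^{(\nu+d)/(2\nu+d)})$. For the squared exponential kernel it is $\tilde O(\sqrt T)$. On the full cube, both are optimal up to logarithms even when $\rho=0$ \citep{scarlett2017}. The bound is polynomial in $1/(1-\rho)$. Running the algorithm with the level $1-1/\log T$ therefore attains these rates for all fixed $\rho<1$ simultaneously, without knowledge of $\rho$.
\end{remark}

\begin{proof}
Let $\Omega$ attain the minimum defining $\Gamma_T$, and put $\delta=\sqrt{\Gamma_T/T}\ge T^{-1/2}$.

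\textbf{Step 1: Polynomial approximation.} Given $f\in\cF$, let $g$ be the real part of the integral \eqref{eq:rkhs} restricted to $\|\omega\|_2\le\Omega$. By Cauchy--Schwarz, $g$ is $\Omega$-Lipschitz and $|f-g|\le P(\|\omega\|_2>\Omega)^{1/2}\le\delta$. Let $q=\lceil e^2\sqrt d\,\Omega+\log T\rceil$. For real $v$ with $|v|\le\sqrt d\,\Omega$,
\[
\Big|e^{iv}-\sum_{j<q}\frac{(iv)^j}{j!}\Big|\le\frac{|v|^q}{q!}\le\Big(\frac{e|v|}{q}\Big)^q\le e^{-q}\le\delta.
\]
Substituting $v=\omega^\top x$ and integrating shows that, on $\cX$, $f$ is within $2\delta$ of a real polynomial of degree at most $q$.

\textbf{Step 2: Needle number.} We take powers of a near-identity matrix, an idea used by \citet{alon2009} and, for polytope approximation, by \citet{barvinok2014}. Note that $\rho+\tau=1-\tau$. Consider a $(1-\tau,\Delta)$-needle set $x_1,\dots,x_n$ with $n\le4T$ and $\Delta\ge8\delta/\tau$. Let $p_i$ be the polynomial approximating $f_i$, and set $h_i=(p_i-b)/(p_i(x_i)-b)$. Then $h_i(x_i)=1$, and for $j\ne i$,
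\[
|h_i(x_j)|\le\frac{(1-\tau)\Delta_i+2\delta}{\Delta_i-2\delta}\le\frac{1-3\tau/4}{1-\tau/4}\le1-\frac\tau2.
\]
Let $m=\lceil(2/\tau)\log(4T)\rceil$. The matrix $[h_i(x_j)^m]_{i,j}$ has unit diagonal and off-diagonal entries of absolute value at most $1/n$. It is strictly diagonally dominant, hence invertible. The polynomials $h_i^m$, of degree at most $mq$, are therefore linearly independent, and
\[
n\le(mq+1)^d\le C_d\,\tau^{-d}\,\Gamma_T\log^{2d}T.
\]
Capping the needle number at $4T$ does not change $\Phi_{1-\tau}(T)$, since $4T/\Delta\ge T\Delta$ for $\Delta\le2$. Use the bound $T\Delta$ when $\Delta<8\delta/\tau$ and the last display otherwise. As $T\delta=\Gamma_T/\delta=\sqrt{T\Gamma_T}$, we obtain
\begin{equation}\label{eq:phikernel}
\Phi_{\rho+\tau}(T)\le C_d\,\tau^{-d}\sqrt{T\Gamma_T}\,\log^{2d}T.
\end{equation}

\textbf{Step 3: Discretization.} Partition the cube into $\lceil\sqrt d\,\Omega/\delta\rceil^d$ equal cells, each of diameter at most $\delta/\Omega$. Let $\cA'$ contain one point of $\cA$ from each cell that meets $\cA$. Then $\log|\cA'|\le C_d\log T$. Let $f$ be as in Definition~\ref{def:gam}. If $x\in\cA$ and $x'\in\cA'$ share a cell, Step 1 gives $|f(x)-f(x')|\le3\delta$, and so
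\[
f^*-(1+\rho)r(x)-\epsilon\le f(x)\le f(x')+3\delta\le f^*-(1-\rho)r(x')+\epsilon+3\delta.
\]
Letting $r(x)\to0$ shows that the best point of $\cA'$ has gap at most $\zeta=(3\delta+2\epsilon)/(1-\rho)$. It follows that $\cF$ is a $(\rho,\epsilon+\zeta)$-GAM approximation of $f_0$ on $\cA'$, and that restricting to $\cA'$ adds at most $T\zeta$ to the regret. Combining \eqref{eq:upper} and \eqref{eq:phikernel} proves the regret bound. The comparison with $\gamma_T$ is Lemma~\ref{lem:gamma}.
\end{proof}

\subsection{Eigenvalues Do Not Determine Robustness}

Let $\mu_1\ge\mu_2\ge\dots>0$ sum to one, and consider two stationary kernels on $[0,1]$:
\[
k_1(x,y)=\sum_{j\ge1}\mu_j\cos\big(2\pi j(x-y)\big),\qquad k_2(x,y)=\sum_{j\ge1}\mu_j\cos\big(2\pi2^j(x-y)\big).
\]
They have the same nonzero Mercer eigenvalues, and their eigenfunctions are bounded by $\sqrt2$.

\begin{theorem}[A Fragile Kernel]\label{thm:lacunary}
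Let $\cF$ be the unit ball of the RKHS of $k_2$, let $\cA=[0,1]$, and let $0<\rho<1$. Put $J=\lceil2\rho^{-2}\log(4T)\rceil$. With Gaussian noise, or even without noise, every algorithm satisfies
\[
\E R_T\ge\tfrac12\,T\sqrt{J\mu_J}
\]
for some $f_0$ of which $\cF$ is a $\rho$-GAM approximation.
\end{theorem}

\begin{remark}
Take $\mu_j\propto j^{-(2\nu+1)}$, the Mat\'ern-$\nu$ decay. Both kernels have $\gamma_T=\tilde O(T^{1/(2\nu+1)})$ \citep{vakili2021}. For $k_1$ we have $\Gamma_T=O(T^{1/(2\nu+1)})$, so Theorem~\ref{thm:kernel} gives regret $\tilde O(T^{(\nu+1)/(2\nu+1)})$ for every $\rho<1$. For $k_2$ the regret is at least a constant times $T(\rho^2/\log T)^\nu$. Keeping the Mat\'ern rate for $k_2$ thus requires $\rho=\tilde O(1/\sqrt{\gamma_T})$. In this sense, the kernel analogue of the condition $\rho=O(1/\sqrt d)$ cannot be improved using eigenvalues alone.
\end{remark}

\begin{proof}
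Let $\Delta=\sqrt{J\mu_J}\le1$. For $z\in[0,1]$, define
\[
f_z(x)=\frac\Delta J\sum_{j=1}^J\cos\big(2\pi2^j(x-z)\big),\qquad h_z(x)=f_z(x)\,\mathbf 1\{|f_z(x)|>\rho\Delta\}.
\]
The squared RKHS norm of $f_z$ is $\sum_{j\le J}\Delta^2/(J^2\mu_j)\le1$. The maximum of $h_z$ is $h_z(z)=\Delta$. Wherever $h_z\ne f_z$, the gap of $h_z$ is $\Delta$ and $|f_z-h_z|\le\rho\Delta$. So $f_z$ is a $\rho$-GAM approximation of $h_z$.

Let $z$ be uniform on $[0,1]$ and fix $x$. We use the classical Riesz product estimate. A nonempty signed sum of distinct powers of two is nonzero, so every nonempty product of distinct cosines in $f_z(x)$ has mean zero. Since $e^{\lambda v}\le\cosh\lambda+v\sinh\lambda$ for $|v|\le1$,
\[
\E\exp\big(\lambda Jf_z(x)/\Delta\big)\le(\cosh\lambda)^J\le e^{J\lambda^2/2}.
\]
Taking $\lambda=\pm\rho$ gives $\Pr(h_z(x)\ne0)\le2e^{-\rho^2J/2}\le1/(2T)$.

Run the algorithm with all mean rewards equal to zero. Its $T$ actions are independent of $z$, so with probability at least $1/2$ the function $h_z$ vanishes on all of them. On this event, the run with $f_0=h_z$ and the same noise and internal randomness is identical, and has regret $T\Delta$. Averaging over $z$ completes the proof.
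\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under gap-adjusted misspecification, the minimax regret of a function class is determined by the largest unstructured bandits that the permitted errors can create within it. One algorithm attains this regret for every class, up to logarithms, an additive $\sqrt T$, and a small slack in $\rho$. For Mat\'ern, squared exponential and other monotone-spectrum kernels, the realizable rate holds for all $\rho<1$. Other kernels with the same eigenvalue decay lose every polynomial rate at any fixed $\rho>0$.

Our general lower bound concerns the worst action set, and a particular action set can be easier. We have not optimized the powers of $\log T$ and $1/\tau$; for linear classes with $\rho\le1/(16\sqrt d)$, phased elimination has a better dependence on $d$. The algorithm also relies on repeating actions, so general classes with changing contexts, and reinforcement learning, will need further ideas.

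\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Sequential Sampling]\label{lem:sampling}
Let $V$ be a finite nonempty set and $N\ge1$ an integer. For each $B\subseteq V$, let $U(B)\subseteq V\setminus B$ be a fixed set. A process draws $x_1,x_2,\dots$ from $V$ and may stop at any time. Suppose that:
\begin{enumerate}
\item[(i)] every $Y\subseteq V$ has at most $N$ elements $x$ with $x\in U(Y\setminus\{x\})$;
\item[(ii)] given the past, including the decision to make a $t$-th draw, $x_t$ is uniform on a nonempty set $V_t$ determined by that past, where $V\supseteq V_1\supseteq V_2\supseteq\cdots$ and $V_t\subseteq U(B)$ for all $B\subseteq\{x_1,\dots,x_{t-1}\}$.
\end{enumerate}
Then the expected number of draws is at most $8N(1+200\log|V|)$.
\end{lemma}

\begin{proof}
Put $n=4N$ and $\alpha=1/200$. By (ii), the draws are distinct. Condition on the past just before a $t$-th draw, and write $W=V_t$. Let $E$ be the event that draw $t+n$ is made and $|V_{t+n}|>(1-\alpha)|W|$. We show that $\Pr(E)\le1/2$.

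Call a tuple $(v_1,\dots,v_n)\in W^n$ \emph{exceptional} if there are disjoint $I,I'\subseteq[n]$, with $|I|=2N$ and $|I'|=N$, such that $B=\{v_i:i\in I\}$ satisfies
\[
|W\setminus U(B)|\le\alpha|W|\qquad\text{and}\qquad v_j\in W\setminus U(B)\ \text{ for all }j\in I'.
\]
There are at most $3^n$ pairs $(I,I')$. Once the entries indexed by $I$ are chosen, each entry indexed by $I'$ has at most $\alpha|W|$ possible values. So at most $3^n\alpha^N|W|^n$ tuples are exceptional.

On $E$, the tuple $(x_t,\dots,x_{t+n-1})$ is exceptional. To see this, choose $2N$ of its entries uniformly to form $B$, and then choose $x$ uniformly among the other $2N$. Given the set $Y=B\cup\{x\}$, the element $x$ is uniform on $Y$. By (i), $x\in U(B)$ with probability at most $N/(2N+1)<1/2$. Hence, for some $B$, at least $N$ of the other entries lie outside $U(B)$. By (ii), $V_{t+n}\subseteq W\cap U(B)$, and so $|W\setminus U(B)|\le\alpha|W|$.

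On $E$, each of the $n$ draws is uniform on a set of size greater than $(1-\alpha)|W|$. The probability that $E$ occurs with a specified tuple is therefore at most $((1-\alpha)|W|)^{-n}$. It follows that
\[
\Pr(E)\le\frac{3^n\alpha^N}{(1-\alpha)^n}=\Big(\frac{81\alpha}{(1-\alpha)^4}\Big)^N\le\frac12.
\]

Divide the draws into consecutive blocks of length $n$. Call a started block \emph{successful} if it is the last one, or if the sampling set has shrunk by a factor of $1-\alpha$ or better when the next block starts. Given the past, each started block is successful with probability at least $1/2$. At most $1+\alpha^{-1}\log|V|$ blocks can be successful. The expected number of started blocks is thus at most $2(1+200\log|V|)$, which proves the lemma.
\end{proof}

The next proof uses the Jensen argument of \citet{opper1998} for Gaussian process learning curves.

\begin{lemma}[Information Gain of Monotone Spectra]\label{lem:gamma}
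If $P$ has a density $p$ that is a non-increasing function of $\|\omega\|_2$, then $\Gamma_T\le C_d\gamma_T$.
\end{lemma}

\begin{proof}
Put $\psi=\min\{p,1/T\}$ and $A=\int\psi(\omega)\,d\omega>0$. Up to a null set, $\{p>1/T\}$ is a centered ball of some radius $\Omega_0\ge0$. So $TA$ equals the volume of this ball plus $T\,P(\|\omega\|_2>\Omega_0)$. Choosing $\Omega=\max\{1,\Omega_0\}$ gives $\Gamma_T\le1+C_dTA$. Since $\gamma_T\ge\frac12\log2$, it remains to prove that $TA\le C_d\gamma_T$.

Draw $x_1,\dots,x_T$ independently and uniformly from the cube. Writing $\|\cdot\|_k$ for the RKHS norm, the posterior variance at $x_t$ given the earlier points is
\[
\sigma_t^2=\sup_{g\ne0}\frac{g(x_t)^2}{\|g\|_k^2+\sum_{s<t}g(x_s)^2}\le1.
\]
Expanding the determinant by Schur complements gives $\gamma_T\ge\frac12\sum_t\log(1+\sigma_t^2)\ge\frac14\sum_t\sigma_t^2$.

Condition on $x_t$, and take the real function $g(y)=\int\psi(\omega)e^{i\omega^\top(y-x_t)}d\omega$. Then $g(x_t)=A$ and $\|g\|_k^2\le\int_{p>0}\psi^2/p\le A$. By Plancherel's theorem,
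\[
\E\sum_{s<t}g(x_s)^2\le T\int_{\R^d}g^2=T(2\pi)^d\int\psi^2\le(2\pi)^dA.
\]
Jensen's inequality gives $\E\sigma_t^2\ge A/(1+(2\pi)^d)$. Summing over $t$ completes the proof.
\end{proof}

\end{document}
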